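# A Short Proof That Linear Programming in Fixed Dimension Takes Deterministic $O((\log\log n)^2)$ Time on $n$ CRCW Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the theorem of Ajtai and Megiddo on deterministic parallel linear programming. For every fixed $d$, a linear program with $d$ variables and $n$ inequalities is solved on an $n$-processor CRCW-PRAM with unit-cost arithmetic in $O((\log\log n)^2)$ time, and in $O(\log\log n)$ time if $d=1$. The cost of processor allocation is included. The proof uses no expanders, no selection, no approximate counting and no induction on the dimension.

## 1. Introduction

Linear programs with a fixed number $d$ of variables and $n$ inequalities have been known to be solvable in linear time since the work of Megiddo [14]. With $n$ processors and randomization, constant time suffices almost surely, as was shown by Alon and Megiddo [2]. Ajtai and Megiddo [1] obtained the first sub-logarithmic deterministic bound in general dimension. Their algorithm takes $O((\log\log n)^d)$ rounds of arithmetic on $n$ processors, and $O((\log\log n)^{d+c})$ steps, for an absolute constant $c$, when processor allocation is charged. Goodrich [11] (see also Goodrich and Ramos [12]) achieved $O((\log\log n)^d)$ time on a CRCW-PRAM by developing parallel constructions of $\epsilon$-nets and relative $\epsilon$-approximations. Sen [16] and Dyer and Sen [10] achieved poly$(\log\log n)$ time by running multidimensional search with approximate subroutines. In this paper we give a short, self-contained proof of the bound $O((\log\log n)^{\min\{d,2\}})$ for fixed $d$, on an $n$-processor CRCW-PRAM with unit-cost arithmetic, with all steps charged. This implies both bounds of [1]. We know of no earlier deterministic poly$(\log\log n)$ bound whose exponent is independent of $d$. The algorithms of [10; 11; 12; 16] have the additional merit of linear total work, which we do not claim. The model is described in Section 5.

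The proof has two ideas. The first is to treat a sample of constraints as one compound constraint when it is sampled again. A sample then only has to meet certain sets, and need not estimate their sizes. Moreover, the constraints violated by a point that satisfies the final sample can be collected by local hashing, so no general compaction algorithm is needed. The second idea is to keep copies of the constraints on $O(\log\log n)$ levels. In each round the violated constraints rise $d+1$ levels and the others sink by at most one, which forces termination in $O(\log\log n)$ rounds.

Several ingredients are borrowed. Favoring violated constraints, and measuring progress on an optimal basis, is the method of Clarkson [8]. Violated constraints are compressed into a short array in [2], and our sinking rule resembles the random deletion of copies by Hinnenthal, Scheideler and Struijs [13]. Samples are built from small groups by Chazelle and Matoušek [6], Chan [5], and in [11; 12]. The doubly exponential growth of the groups comes from Valiant [19]. The sources of the hashing arguments are given in Section 2. Beyond Chebyshev's inequality, we assume only Helly's theorem and basic facts about faces of polyhedra.

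## 2. Preliminaries

Throughout, let
$$D=d+1,\qquad k=400D .$$
Implied constants may depend on $d$, and we make no attempt to keep them small. Denote $[u]=\{0,\ldots,u-1\}$. The *density* of a set $V\subseteq[u]$ is $|V|/u$. With one processor per bit, a CRCW-PRAM can in constant time compute the AND or the OR of a list of bits, or pick a position that holds a 1. All our exhaustive searches are made of these operations.

We use the hash functions of Dietzfelbinger [9]. For powers of two $u$ and $v$, let $F(u,v)$ be the family of the $(uv)^2$ functions $f:[u]\to[v]$ given by
$$f(x)=\left\lfloor \frac{(\lambda x+\mu)\bmod uv}{u}\right\rfloor\qquad(\lambda,\mu\in[uv]).$$

**Proposition 2.1.** *For a random $f\in F(u,v)$, the values $f(x)$ are uniformly distributed and pairwise independent.*

*Proof:* We compute modulo $uv$. The residue $\lambda x+\mu$ is uniform and independent of $\lambda$. If $y\ne x$, then $\lambda(y-x)$ is uniform on the multiples of $e=\gcd(y-x,uv)$. Since $e$ is a power of two less than $u$, it divides $u$. Thus, given $\lambda x+\mu$, the residue $\lambda y+\mu$ is uniform on a class modulo $e$, and this class has equally many members in each interval $[iu,(i+1)u)$. ∎

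**Corollary 2.2.** *If $V\subseteq[v]$ has density at least $\epsilon>0$ and $f\in F(u,v)$ is random, then the probability that $f^{-1}(V)$ has density less than $\epsilon/2$ is at most $4/(\epsilon u)$.*

*Proof:* The mean of $|f^{-1}(V)|$ is at least $\epsilon u$, and its variance is at most its mean. Apply Chebyshev's inequality. ∎

The next proposition finds a small sample such that each set in a given list either meets the sample or can be stored compactly. The first half of the proof is Sipser's coding argument [18]. The second half is pairwise independent sampling [7], iterated as in [3].

**Proposition 2.3.** *Let $t\ge 8k^5$ be a power of two and let $g=t^{k^2}$. Suppose at most $t^{k^3}$ subsets of $[g]$ are listed as bit vectors. Then $t^{25k^4}$ processors can find deterministically, in constant time,*

(i) *a sequence $S$ of $t^6$ elements of $[g]$, not necessarily distinct, and*

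(ii) *a one-to-one map $V\to[g/t]$ for every listed set $V$ that contains no element of $S$.*

*Proof:* Say that a tuple $(f_1,\ldots,f_{k^2})$ of members of $F(g,g/t^2)$ *separates* $V$ if for every $x\in V$ there is an $i$ such that $f_i(x)\notin f_i(V\setminus\{x\})$. In this case the map $x\mapsto(i,f_i(x))$, with the least such $i$, is one-to-one on $V$. Its values lie in a fixed set of size $k^2g/t^2\le g/t$.

Every $V$ of density at most $t^{-3}$ is separated by some tuple. Indeed, a random $f_i$ fails for a given $x$ with probability at most $|V|t^2/g\le 1/t$. So a random tuple fails for some $x\in V$ with probability at most $|V|t^{-k^2}<1$.

There are at most $g^{4k^2}=t^{4k^4}$ tuples, and $k^2g^2$ processors can test one tuple on one set. We test all tuples on all listed sets, and obtain the required map for each set that is separated. Call the other listed sets *heavy*. They have density greater than $t^{-3}$, and it remains to find an $S$ that meets all of them.

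Choose independently at random
$$\varphi_1,\ldots,\varphi_{4k^2}\in F(t^k,g),\qquad \psi_1,\ldots,\psi_{2k^3}\in F(t^5,t^k).$$
Let $S$ consist of the $8k^5t^5\le t^6$ values $\varphi_i(\psi_j(x))$, $x\in[t^5]$, padded by repetitions. Fix a heavy set $V$. By Corollary 2.2, each set $\varphi_i^{-1}(V)$ has density less than $t^{-3}/2$ with probability at most $4t^{3-k}\le t^{-k/2}$. Hence, except with probability at most $t^{-2k^3}$, one of these sets has density at least $t^{-3}/2$. Given such a set, the image of each $\psi_j$ misses it with probability at most $8/t^2\le 1/t$, again by Corollary 2.2. Therefore $S$ misses $V$ with probability at most $2t^{-2k^3}$.

Since there are at most $t^{k^3}$ heavy sets, some choice meets them all. The number of choices is at most
$$(t^{4k^2})^{4k^2}\,(t^{4k})^{2k^3}=t^{24k^4}.$$
We test all of them simultaneously, each with $t^{k^3+6}$ processors. ∎

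A *constraint* $h$ is an inequality $a_h^Tx\le b_h$ on $x\in R^d$. The lists to which we apply Proposition 2.3 come from the following standard observation.

**Proposition 2.4.** *Given $s\ge1$ constraints, $s(3s)^D$ processors can list in constant time at most $(3s)^D$ sets of constraints so that, for every $x\in R^d$, the set of constraints violated by $x$ is listed.*

*Proof:* Define linear forms on $R^D$ by $\ell_h(z)=(a_h^T,-b_h)z$. There are at most $(2s+1)^D\le(3s)^D$ systems of at most $D$ equations of the form $\ell_h(z)=0$ or $\ell_h(z)=1$. For each solvable system, compute one solution $z$ and list the set $\{h\mid \ell_h(z)>0\}$.

Let $V$ be the set violated by $x$. The polyhedron
$$\{z\mid \ell_h(z)\ge1\ \ (h\in V),\quad \ell_h(z)\le0\ \ (h\notin V)\}$$
contains a large multiple of $(x,1)$. A minimal face of a nonempty polyhedron is the whole solution set of some of its inequalities taken as equations [15, Theorem 8.4], and at most $D$ of these equations are needed. Thus one of the computed points lies in the polyhedron, and it yields $V$. ∎

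## 3. Linear programming on the line

The problem to be solved is
$$(P^d)\qquad \text{Minimize } c^Tx\quad\text{subject to } a_h^Tx\le b_h\quad(h\in H),$$
where $H$ is an array of $n$ constraints. We must either return an optimal point or report correctly that the problem is infeasible or unbounded. Unused cells of an array hold the trivial constraint $0\le0$. In particular, we may assume that $n$ is a power of two. The case $d=1$ is classical [17; 19].

**Proposition 3.1.** *The problem $(P^1)$ can be solved with $n$ processors in $O(\log\log n)$ time.*

*Proof:* After checking the constraints with $a_h=0$, we need only the greatest lower bound and the least upper bound on $x$. To find a maximum, first compare disjoint pairs, leaving $n/2$ candidates. When $n/q$ candidates remain, form groups of size $\min\{q,n/q\}$ and compare all pairs within each group. This leaves $\max\{n/q^2,1\}$ candidates. ∎

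The matching lower bound for finding a maximum by comparisons is due to Valiant [19].

## 4. The case of any fixed dimension

### 4.1 Subproblems

Until the proof of Theorem 4.8, we restrict $x$ to a box $[-M,M]^d$. Order the points lexicographically by $(c^Tx,x_1,\ldots,x_d)$. For a collection $R$ of constraints, let $x(R)$ be the least point of the box that satisfies $R$. If there is no such point, we call $R$ infeasible.

**Proposition 4.1.** *With $O((|R|+2d)^{2d})$ processors we can in constant time compute $x(R)$ or find that $R$ is infeasible.*

*Proof:* If $x(R)$ exists, it is a vertex of the polytope defined by $R$ and the box. Solve all nonsingular systems of $d$ of the defining inequalities taken as equations. Test each solution against all the inequalities, and compare all pairs of the solutions that pass. ∎

**Proposition 4.2.** *There is a set $B\subseteq H$ with $|B|\le D$ such that, for every $R\subseteq H$, if $x(R)$ exists and violates a member of $H$, then it violates a member of $B$.*

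*Proof:* Let $K$ be the set of points of the box that strictly precede $x(H)$, or the whole box if $H$ is infeasible. Then $K$ is convex and none of its points satisfies $H$. By Helly's theorem, a finite family of convex sets in $R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Hence there is a $B\subseteq H$, $|B|\le D$, that is satisfied by no point of $K$. Finally, $x(R)$ never comes after $x(H)$, so if it violates a member of $H$, it lies in $K$. ∎

The set $B$ is used only in the analysis.

### 4.2 Collecting the violated constraints in a short array

Let
$$\alpha=\frac1{100k^4},\qquad q^*=2^{625k^6}.$$
Each round of the algorithm consists mainly of instances of the following problem.

**Problem 4.3.** We are given an array $A$ of $m$ constraints and $p=mq$ processors, where $m$ and $q\ge q^*$ are powers of two.

(i) Find an array $N$ of members of $A$, of length at most $p^{1/k}$.

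(ii) Then, on receiving any point $x$ that satisfies $N$, find an array $W$ of length at most $m/q^\alpha$ that contains every member of $A$ violated by $x$. The other cells of $W$ may be unused or hold any members of $A$.

In particular, if $m<q^\alpha$, then every point that satisfies $N$ must satisfy $A$.

**Definition 4.4.** A *bundle* is an array of constraints. A point *violates* a bundle if it violates at least one of its members, and otherwise *satisfies* it.

**Proposition 4.5.** *Problem 4.3 can be solved in $O(\log\log p)$ time.*

*Proof:* Put $q_0=q$. Given $q_i$, let $t_i$ be the largest power of two with $t_i^{25k^4}\le q_i$, and put
$$g_i=t_i^{k^2},\qquad q_{i+1}=q_ig_i .$$
Since $q\ge q^*$, we have $t_i\ge2^{25k^2}\ge8k^5$ and $g_i\ge2^{25k^4}$. Consequently,
$$t_i^{25k^4}\le q_i\le t_i^{50k^4},\qquad t_{i+1}\ge2t_i,\qquad q_{i+1}\ge q_i^{1+1/(50k^2)}. \tag{1}$$

(i) We build a forest of bundles from the leaves up. At height $i$ there will be $p/q_i$ bundles, each of length
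$$w_i=(t_0\cdots t_{i-1})^6=(q_i/q)^{6/k^2}\le t_i^{300k^2}.$$
The bundles of height 0 are the single cells of $A$.

Suppose height $i$ has been built and has at least $g_i$ bundles. Divide them into consecutive groups of $g_i$; the division is exact because both numbers are powers of two. Each group is treated as follows, with its bundles numbered by $[g_i]$. For $x\in R^d$, let $V_x\subseteq[g_i]$ be the set of bundles of the group that $x$ violates. The group holds $s=g_iw_i\le t_i^{301k^2}$ constraints, and
$$(3s)^D\le t_i^{302k^2D}\le t_i^{k^3}.$$
Apply Proposition 2.4 to these constraints, and replace each listed set by the set of bundles that meet it. This gives a list of at most $t_i^{k^3}$ subsets of $[g_i]$ that includes every $V_x$. Apply Proposition 2.3 to this list, and keep both the list and the maps. Concatenate the $t_i^6$ bundles named by $S$. The result is a bundle of height $i+1$, which we make the *parent* of all $g_i$ bundles of the group. By (1), all this takes constant time with $q_i$ processors per group.

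We stop at the first height $\rho$ with fewer than $g_\rho$ bundles. Since $q_\rho\le p$, it follows from (1) that $\rho=O(\log\log p)$. Let $N$ be the concatenation of the bundles of height $\rho$, the roots of the forest. Its length is at most
$$g_\rho w_\rho\le q_\rho^{7/k^2}\le p^{1/k}.$$

(ii) Suppose $x$ satisfies $N$. Call a bundle *critical* if $x$ violates it but satisfies its parent. All the roots are satisfied, so the path from any violated leaf to its root contains a critical bundle. It therefore suffices to copy into $W$ all the leaves of the subtrees rooted at critical bundles.

We do this for one height $i<\rho$ at a time. The leaves under a bundle of height $i$ form an interval of $q_i/q$ cells of $A$. Reserve for each group $g_i/t_i$ slots of this length, which is $m/t_i$ cells for the whole height. If $x$ satisfies the parent of a group, then the set $V_x$ of that group contains no element of its sequence $S$. We compute $V_x$, look it up in the list, and obtain a one-to-one map $V_x\to[g_i/t_i]$. This map gives each critical bundle of the group its own slot. With one processor per cell of $A$, all the intervals are copied into their slots in constant time.

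By (1), the total length of $W$ is
$$\sum_{i<\rho}\frac m{t_i}\le\frac{2m}{t_0}\le\frac m{\sqrt{t_0}}\le\frac m{q^\alpha}.\qquad∎$$

### 4.3 Moving constraints between levels

Let $\beta=\alpha/(8D)$. Put $r_0=q^*$, and let $r_{j+1}$ be the largest power of two not exceeding $r_j^{1+\beta}$. Since $r_0^\beta\ge4$ and $(1+\beta)^D\le e^{\alpha/8}\le1+\alpha/4$, we have
$$r_{j+1}\ge r_j^{1+\beta/2}\ge2r_j,\qquad r_{j+D}\le r_j^{1+\alpha/4}.$$
Define $m_j=n(r_0/r_j)^2$. Then
$$m_{j+1}\le \frac{m_j}4,\qquad m_{j+D}\ge \frac{m_j}{r_j^{\alpha/2}}\ge\frac{2m_j}{r_j^{\alpha}}. \tag{2}$$
Let $L$ be the last index with $m_L\ge1$. The growth of the $r_j$ gives $L=O(\log\log n)$.

We maintain arrays $A_0,\ldots,A_L$, where $A_j$ has length $m_j$. The array $A_0$ is always $H$, and the other arrays are initially unused. We give $m_jr_j=nr_0^2/r_j$ processors to $A_j$, which is at most $2r_0n=O(n)$ processors altogether. The algorithm repeats the following *round*.

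1. For all $j$ in parallel, solve part (i) of Problem 4.3 for $A_j$ with $q=r_j$, obtaining $N_j$.
2. Compute $x=x(N_0\cup\cdots\cup N_L)$. If this subproblem is infeasible, stop: $H$ is infeasible. If $x$ satisfies $H$, stop: $x=x(H)$.
3. For all $j$ in parallel, solve part (ii) for $A_j$ and $x$, obtaining $W_j$.
4. Simultaneously for $j=1,\ldots,L$, replace the contents of $A_j$ by the old $A_{j+1}$ followed by $W_{j-D}$. An array whose index lies outside $\{0,\ldots,L\}$ is taken to be empty.

Both conclusions in step 2 are correct, since every nontrivial constraint in the arrays is a copy of a member of $H$.

**Proposition 4.6.** *A round can be carried out in $O(\log\log n)$ time. After step 4, every member of the old $A_j$ that is violated by $x$ belongs to $A_{j+D}$; in particular, such a member exists only if $j+D\le L$.*

*Proof:* Steps 1 and 3 take $O(\log\log n)$ time by Proposition 4.5. The subproblem in step 2 has $O((L+1)n^{1/k})$ constraints, so by Proposition 4.1 it takes constant time with $O(n)$ processors.

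By (2), the length of $W_j$ is at most $m_{j+D}/2$. Thus step 4 writes at most $m_j/4+m_j/2$ cells into $A_j$, and they fit. If $j+D\le L$, then $W_j$ is copied into $A_{j+D}$. If $j+D>L$, then the length of $W_j$ is less than 1, so $x$ violates no member of $A_j$. ∎

**Proposition 4.7.** *The algorithm stops within $DL+1$ rounds.*

*Proof:* Define the *level* of $h\in H$ to be the largest $j$ such that $A_j$ contains $h$. Let $\Phi$ be the sum of the levels of the members of the set $B$ of Proposition 4.2, so that $0\le\Phi\le DL$.

Consider a round that does not stop. Its point $x$ violates some member of $B$, and by Proposition 4.6 the level of that member rises by at least $D$. There are at most $D-1$ other members of $B$. By step 4, and because $A_0=H$, the level of each of them falls by at most 1. Hence $\Phi$ increases by at least 1. ∎

**Theorem 4.8.** *For every fixed $d$, the problem $(P^d)$ can be solved deterministically on an $n$-processor CRCW-PRAM with unit-cost arithmetic in $O((\log\log n)^{\min\{d,2\}})$ time, processor allocation included.*

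*Proof:* The case $d=1$ is Proposition 3.1. For $d\ge2$, Propositions 4.6 and 4.7 solve the problem restricted to any box in $O((\log\log n)^2)$ time. The allocation of processors is verified in Section 5. It remains to remove the box.

We treat $M$ as an arbitrarily large symbol. It occurs only on the right-hand sides of the systems in Proposition 4.1, so their solutions have the form $y+Mz$ with $y,z\in R^d$. Every comparison involving $M$ therefore asks for the sign of an affine function of $M$, and we answer it in constant time with the sign for large $M$. The bound on the number of steps does not depend on $M$. So the symbolic run is finite, and it agrees with the actual run for all sufficiently large real $M$.

If the run reports infeasibility, then $(P^d)$ is infeasible. Otherwise it returns $y+Mz$, which is optimal in the box for all large $M$. The optimal value cannot increase with $M$, so $c^Tz\le0$. If $c^Tz<0$, then $(P^d)$ is unbounded. If $c^Tz=0$, then the optimal value of $(P^d)$ is $c^Ty$, and every feasible point of the form $y+\tau z$ is optimal. Such points exist, and we find one by applying Proposition 3.1 to the variable $\tau$. ∎

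## 5. The model and the allocation of processors

We use the CRCW-PRAM of [1, Section 6]. A processor has a constant number of registers, each holding an integer of $O(\log n)$ bits or a real number. Integer arithmetic, including division with remainder, has unit cost. Real numbers can only be copied, compared and combined by field operations, also at unit cost. When several processors write to one register, all we require is that one of them succeeds. A machine with $O(n)$ processors and $O(n)$ registers is simulated by $n$ processors with constant slowdown.

The lengths of all our arrays and the shapes of all our forests depend only on $n$ and $d$, since lists can be padded to their stated bounds. Thus the assignment of processors to tasks does not depend on the input, and it can be computed as follows.

*Parameters.* The numbers $r_j$, $m_j$, $q_i$, $t_i$, $g_i$ and $w_i$ in use are powers of two of size $O(n)$. Their exponents obey recurrences that take constant time per term, for example $\log_2t_i=\lfloor(\log_2q_i)/(25k^4)\rfloor$. A table of these powers of two is prepared once in $O(\log\log n)$ time: processor $e$ computes $2^e$ by repeated squaring, giving up if the value becomes too large.

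*Addresses.* By running through $j=0,\ldots,L$, each processor finds the array $A_j$ that it serves. The lengths of the $N_j$ and $W_j$ are computed in parallel by running through the heights, and a second pass over $j$ gives their offsets. This takes $O(\log\log n)$ time. Within one height of a forest, a task is indexed by a constant number of integers with known ranges, such as a group, a listed set and the coefficients of a tuple of hash functions. A processor reads these off its own number by a constant number of divisions.

*Storage.* At height $i$ in Proposition 4.5 there are $p/(q_ig_i)$ groups, and each keeps $O(q_i)$ registers for its list, its maps and its parent. The whole forest therefore occupies $O(m+\sum_ip/g_i)=O(p)$ registers, and the whole algorithm uses $O(n)$.

**Remark 5.1.** In the first model of [1], only the rounds of operations on real numbers are charged, and a central processor directs them at no cost from the outcomes of the comparisons. Such a processor can perform all the integer work of our algorithm. Since $\min\{d,2\}\le d$, Theorem 4.8 gives the bound $O((\log\log n)^d)$ in that model. It also gives the bound $O((\log\log n)^{d+c})$ on the PRAM, with $c=0$ and with no step delegated to the comparison model.
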